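# Lower bounds for averaging Laplacians on fractal subsets of Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard route to the convergence of Laplacian eigenmaps approximates a Laplacian by a rescaled averaging operator $\epsilon^{-\beta}\mathcal L_\epsilon$. It has been proposed that on fractals this can be done with $\beta$ equal to the walk dimension. We find an obstruction on compact Ahlfors regular sets of bounded turning in $\mathbb R^N$. It applies to every nonnegative, rapidly decreasing radial kernel that is smooth and positive near the origin. If $a(\epsilon)^{-1}\mathcal L_\epsilon$ converges in $L^2$ on a dense subspace to a nonzero operator, then $a(\epsilon)=\epsilon^{2+o(1)}$. Under sub-Gaussian heat kernel bounds with $\beta>2$, for each nonconstant $f$ of finite energy, $\|\epsilon^{-\beta}\mathcal L_\epsilon f\|_2$ has the largest possible order, $\epsilon^{-\beta/2}$, on a set of scales of positive lower logarithmic density. This holds at all small scales for Schwartz kernels if the set is self-similar. The same lower bound holds at all small scales for Euclidean and cellular balls on the Sierpinski gasket, which disproves the operator convergence asserted in three conjectures of Akwei et al. Examples show that the $o(1)$ cannot be removed and that the obstruction disappears in Hilbert space.

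## 1. Introduction

A Laplacian eigenmap [BN03] uses the low eigenvectors of a neighborhood graph as coordinates for a data set. For $n$ points sampled from a manifold, the classical consistency proofs [BN08, GK06] compare the graph Laplacian $\mathcal L_{\epsilon,n}$ with an averaging Laplacian $\mathcal L_\epsilon$, which subtracts the value of a function from its local mean at scale $\epsilon$. Two limits are involved:
$$\mathcal L_{\epsilon,n}f\xrightarrow[n\to\infty]{}\mathcal L_\epsilon f,\qquad \epsilon^{-\beta}\mathcal L_\epsilon f\xrightarrow[\epsilon\to0]{}\mathcal Lf. \tag{1.1}$$
The first is a law of large numbers. The second holds with $\beta=2$ because the linear Taylor term averages to zero.

Akwei et al. [AAB+24] propose to extend this scheme to singular spaces. Their first main question is when some rescaling makes the second limit exist. On the Sierpinski gasket they take $\beta=\log5/\log2$. They conjecture uniform convergence for averages adapted to the cells, and weak but not strong $L^2$ convergence along a sequence of scales for Euclidean balls.

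We determine which exponents the scheme can reach. Throughout, the data lie on a compact set of bounded turning in $\mathbb R^N$, the measure is doubling, and the kernel is radial and admissible in the sense of Definition 2.2. Ball, Gaussian and truncated Gaussian kernels are admissible.

1. If balls of equal radius have comparable measure, any rescaling with a nonzero limit in $L^2$ on a dense subspace is division by $\epsilon^{2+o(1)}$ (Theorem 5.3). No self-similarity, Poincaré inequality or heat kernel bound is assumed.

2. Under sub-Gaussian heat kernel bounds with $\beta>2$, averaging gains only a constant factor over the trivial estimate. For each nonconstant $f$ of finite energy $\mathcal E(f)$,
$$\|\epsilon^{-\beta}\mathcal L_\epsilon f\|_2\asymp\epsilon^{-\beta/2}\mathcal E(f)^{1/2}$$
on a set of scales of positive lower logarithmic density. All small scales are included if the set is self-similar and the kernel is Schwartz. At these scales the eigenmap of $\mathcal L_\epsilon$ has error at least of order $\epsilon^{\beta/2}$ (Corollary 6.1).

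3. On the gasket the lower bound holds at every small scale, for both Euclidean and cellular balls (Theorem 6.2). This disproves Conjecture 6.5 of [AAB+24] and the operator convergence in its Conjectures 6.4 and 6.8.

4. There is a curve in $\mathbb R^4$, with no rectifiable subarc, on which ball averages converge to a second derivative after division by a factor that is $o(\epsilon^2)$. In Hilbert space every exponent $\beta>2$ occurs (Section 7).

These results do not exclude convergence of eigenvalues and eigenfunctions on fractals. They show that, in the cases above, it cannot be obtained from the second limit in (1.1).

## 2. Framework

### 2.1. Spaces, kernels and energies

Let $X\subset\mathbb R^N$ be compact, with more than one point, and let $\mu$ be a Borel probability measure with support $X$. Balls are open and Euclidean, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

**Definition 2.1.** The measure $\mu$ is *doubling* if $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $x\in X$ and $r>0$. It is *uniform* if $\mu(B(x,r))\le C\mu(B(y,r))$ for all $x,y\in X$ and $r>0$. The set $X$ has *bounded turning* if any $x,y\in X$ lie in a compact connected subset of $X$ of diameter at most $\Lambda|x-y|$. It is *self-similar* if it is the union of its images under finitely many contracting similarities.

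**We always assume that $\mu$ is doubling and that $X$ has bounded turning.** Uniformity and self-similarity are assumed only where stated. An Ahlfors regular measure, meaning that $\mu(B(x,r))\asymp r^d$ for $x\in X$ and $r\le1$, is doubling and uniform.

**Definition 2.2.** A radial Borel function $K:\mathbb R^N\to[0,\infty)$ is an *admissible kernel* if it is positive and $C^\infty$ near $0$ and is rapidly decreasing, that is, $K(x)\le C_p(1+|x|)^{-p}$ for every $p$. We call it a *smooth kernel* if it is also a Schwartz function. Its averaging Laplacian is
$$\mathcal L_\epsilon f(x)=\frac1{V_\epsilon(x)}\int K\Big(\frac{x-y}\epsilon\Big)\big(f(y)-f(x)\big)\,d\mu(y),\qquad V_\epsilon(x)=\int K\Big(\frac{x-y}\epsilon\Big)d\mu(y).$$

**Definition 2.3.** Write $M_rg(x)$ for the $\mu$-mean of $g$ over $B(x,r)$. The energy density and the energy of $f$ at scale $r$ are
$$e_r[f](x)=\frac1{\mu(B(x,r))}\int_{B(x,r)}|f(y)-f(x)|^2d\mu(y),\qquad E_r(f)=\int e_r[f]\,d\mu .$$

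The trivial estimate mentioned above is $\|\mathcal L_\epsilon f\|^2\le CE_\epsilon(f)$. For smooth functions on a closed manifold the left side is $O(\epsilon^4)$, while the right side has order $\epsilon^2$. We ask when there can be any such gain.

### 2.2. Some known results

Strichartz [Str01] recovers the gasket Laplacian by comparing means over neighboring cells. Qiu and Strichartz [QS12] recover it from a mean minus a point value, using neighborhoods whose shape depends on the point. Neither construction uses a radial kernel, so both are compatible with our results.

The limit of $\epsilon^{-2}\mathcal L_\epsilon$ has been studied as the asymptotic mean value Laplacian; see [MT19, AKS20] and the recent papers [Dia26, BJT26]. Failures of the approximation on manifolds with singularities appear in [BQWZ12] and [Ain21, Appendix G].

The closest work to ours is that of Adamowicz, Kijowski and Soultanis [AKS20]. On doubling length spaces they show that blow-ups of Hajłasz–Sobolev functions with bounded $\epsilon^{-2}\mathcal L_\epsilon f$ have the mean value property, and they suggest this as an obstruction on irregular spaces. They also obtain regularity by averaging over radii, and Lemmas 3.2 and 3.3 are versions of that idea. We know of no earlier theorem excluding exponents $\beta>2$.

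Measures for which all coordinate functions have the mean value property are the symmetric measures of [MP95, JNT16]. Our compactness argument follows the general pattern of those papers. The use of Gaussians to place a support inside an analytic variety comes from Kirchheim and Preiss [KP02]. Here only a single unknown function has the mean value property. The main new ingredient is a Liouville theorem for that situation, Theorem 4.1.

## 3. Estimates for averaging Laplacians on doubling sets

Constants in this section depend only on $N,D,\Lambda$ and the kernel, unless indicated. If $x,y\in X$ and $|x-y|<r$, the measures of $B(x,r)$ and $B(y,r)$ differ by a factor of at most $D$. Fubini's theorem therefore gives, for $g\ge0$,
$$\int M_rg\,d\mu\asymp\int g\,d\mu,\qquad \int_{B(z,R)}e_r[f]\,d\mu\le C\int_{B(z,R+r)}f^2d\mu. \tag{3.1}$$
In particular $E_r(f)\le C\|f\|^2$. By density of continuous functions, $E_r(f)\to0$ as $r\to0$.

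If $\Psi\ge0$ is rapidly decreasing, summing over dyadic annuli gives, for every $p$ and every $x\in X$,
$$\int\Psi\Big(\frac{x-y}r\Big)g(y)\,d\mu(y)\le C_{p,\Psi}\,\mu(B(x,r))\sum_{m\ge0}2^{-pm}M_{2^mr}g(x). \tag{3.2}$$
This uses only doubling, and it implies $V_r(x)\asymp\mu(B(x,r))$.

**Lemma 3.1.** *There is $\alpha>0$ such that, for all $f\in L^2(\mu)$ and $r,t>0$,*
$$E_{tr}(f)\le C\max(t,1/t)^\alpha E_r(f).$$
*In particular, $E_r(f)>0$ unless $f$ is constant. Moreover, for admissible $K$,*
$$\|\mathcal L_rf\|^2\le\iint\frac{K((x-y)/r)}{V_r(x)}|f(y)-f(x)|^2d\mu(y)d\mu(x)\asymp E_r(f). \tag{3.3}$$

*Proof.* Doubling gives $E_r\le DE_R$ for $r\le R\le2r$. For the first assertion it thus suffices to prove $E_{2r}\le CE_r$.

Take a maximal $r/4$-separated set $\mathcal N\subset X$. For $z\in\mathcal N$ put $B_z=B(z,r/2)$, let $f_z$ be the mean of $f$ on $B_z$, and set $v_z=\int_{B_z}|f-f_z|^2d\mu$. Then $v_z\le D^2\int_{B_z}e_r[f]\,d\mu$, so bounded overlap gives $\sum_zv_z\le CE_r(f)$.

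Call $z,z'$ neighbors if $B(z,r/4)$ and $B(z',r/4)$ share a point $w\in X$. In that case $B(w,r/4)\subset B_z\cap B_{z'}$, whence
$$\mu(B_z)|f_z-f_{z'}|^2\le C(v_z+v_{z'}).$$
By bounded turning, net points $z,z'$ with $|z-z'|<3r$ are joined by a chain of distinct neighbors within distance $(3\Lambda+1)r$ of $z$. Such a chain has bounded length. For $x\in B(z,r/4)$ and $y\in B(z',r/4)$ with $|x-y|<2r$, estimate $f(x)-f(y)$ through $f_z$, the chain and $f_{z'}$. Integrating and summing gives $E_{2r}(f)\le C\sum_zv_z$.

The first inequality in (3.3) is Jensen's. The double integral is at most $CE_r(f)$ by (3.2) with $p>\alpha$. Since $K$ is bounded below near $0$, it is at least $cE_{cr}(f)\ge c'E_r(f)$. ∎

**Lemma 3.2.** *For each admissible $K$ there is a smooth kernel $\widetilde K$ whose averaging Laplacian satisfies*
$$\|\widetilde{\mathcal L}_\epsilon f\|^2\le C\int_\epsilon^{2\epsilon}\|\mathcal L_tf\|^2\frac{dt}t .$$

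*Proof.* Take a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$ and let $\widetilde K(x)=\int K(x/t)\chi(t)\,dt/t$. This function is positive and smooth near $0$. Writing $K(x)=k(|x|)$, for $x\ne0$ we have $\widetilde K(x)=\int k(u)\chi(|x|/u)\,du/u$. Derivatives fall on $\chi$, so $\widetilde K$ is Schwartz. Finally,
$$\widetilde V_\epsilon\,\widetilde{\mathcal L}_\epsilon f=\int\chi(t)V_{t\epsilon}\,\mathcal L_{t\epsilon}f\,\frac{dt}t,$$
and $V_{t\epsilon}\asymp\widetilde V_\epsilon$ for $1\le t\le2$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.3.** *If $K$ is smooth and $0<\theta\le1$, then $E_{\theta r}(f)\le C\theta^2E_r(f)+C\|\mathcal L_rf\|^2$.*

*Proof.* Put $\pi(x,y)=K((x-y)/r)/V_r(x)$ and $u=f+\mathcal L_rf$. Let $x,x'\in X$ with $|x-x'|<\theta r$. The mean value theorem and (3.2) give
$$|\pi(x',y)-\pi(x,y)|\le \frac{C\theta\,\Psi((x-y)/r)}{\mu(B(x,r))},\qquad \Psi(z)=K(z)+\sup_{B(z,1)}|\nabla K|.$$
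Also $u(x')-u(x)=\int(\pi(x',y)-\pi(x,y))(f(y)-f(x))\,d\mu(y)$. By Cauchy–Schwarz and (3.2),
$$e_{\theta r}[u]\le C\theta^2\sum_{m\ge0}2^{-(\alpha+1)m}e_{2^mr}[f].$$
Hence $E_{\theta r}(u)\le C\theta^2E_r(f)$. By (3.1), $E_{\theta r}(f-u)\le C\|\mathcal L_rf\|^2$. ∎

Lemma 3.3 will exclude exponents below $2$. Excluding exponents above $2$ requires Euclidean geometry.

## 4. Functions with the mean value property

In this section $\nu$ is a doubling Radon measure on $\mathbb R^N$, its support $Y$ may be unbounded, and $e_s[h]$ is computed with $\nu$.

**Theorem 4.1.** *Suppose $Y$ is connected and $K$ is a smooth kernel. Let $h:Y\to\mathbb R$ be continuous, with $\int_{B(0,R)}h^2d\nu$ of at most polynomial growth in $R$. Assume that*

(i) *$\int K((x-y)/t)\,(h(y)-h(x))\,d\nu(y)=0$ for all $x\in Y$ and $t>0$;*

(ii) *$e_s[h](x)=o(s^2)$ as $s\to0$, for every $x$ in a dense subset of $Y$.*

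*Then $h$ is constant.*

Define
$$H_t(x)=\frac{\int K((x-y)/t)h(y)\,d\nu(y)}{\int K((x-y)/t)\,d\nu(y)} .$$
This function is $C^\infty$ on a neighborhood of $Y$, and (i) says that it equals $h$ on $Y$. For a submanifold $S$, let $\nabla_S$ denote the tangential gradient, regarded as a vector in $\mathbb R^N$. Submanifolds are always embedded.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, let $U$ be open and let $S$ be a $C^1$ submanifold containing $Y\cap U$. If $\nabla_SH_t=\nabla_SH_1$ on $Y\cap U$ for all $t>0$, then $\nabla_SH_1=0$ on $Y\cap U$.*

*Proof.* At $x\in Y$, the quotient rule and (i) give
$$\nabla H_t(x)=\frac{\int(\nabla K)((x-y)/t)\,(h(y)-h(x))\,d\nu(y)}{t\int K((x-y)/t)\,d\nu(y)} .$$
By (3.2), for every $p$,
$$|\nabla H_t(x)|\le C_p\sum_{m\ge0}2^{-pm}\,\frac{e_{2^mt}[h](x)^{1/2}}{2^mt}.$$
At a point as in (ii), the function $s^{-1}e_s[h](x)^{1/2}$ tends to $0$ with $s$ and is bounded by a polynomial in $s$. Dominated convergence gives $\nabla H_t(x)\to0$ as $t\to0$. Thus $\nabla_SH_1$ vanishes on a dense subset of $Y\cap U$, and by continuity on all of it. ∎

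*Proof of Theorem 4.1.* **Step 1: $h$ is flat to infinite order at a dense set of points.** Let $U_0$ be an open set meeting $Y$. Consider pairs $(U,S)$ in which $U\subset U_0$ is open and meets $Y$, and $S$ is a $C^\infty$ submanifold containing $Y\cap U$. The choice $S=U$ is allowed. Take a pair with $\dim S$ minimal.

Suppose $F$ is smooth on a neighborhood of $Y\cap U$ in $S$ and vanishes on $Y\cap U$. Then $\nabla_SF$ also vanishes there. Otherwise, near some point, $Y$ would lie in a regular level set of $F$, contradicting minimality.

Apply this observation to $F=H_t-H_1$. Lemma 4.2 gives $\nabla_SH_1=0$ on $Y\cap U$. Now apply it to the components of $\nabla_SH_1$, and continue inductively. All derivatives of positive order of $H_1|_S$ vanish on $Y\cap U$. By Taylor's theorem, each $x\in Y\cap U$ satisfies
$$h(y)-h(x)=O(|y-x|^p)\quad\text{as }y\to x\text{ in }Y,\text{ for every }p. \tag{4.1}$$
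Since $U_0$ was arbitrary, such points are dense in $Y$.

**Step 2: the kernel may be replaced by a Gaussian.** Fix $x$ satisfying (4.1). Let $\sigma$ be the locally finite signed measure on $(0,\infty)$ obtained by pushing forward $(h-h(x))\nu$ under $y\mapsto|y-x|$. By (4.1) and polynomial growth, $\int\rho^{-z}d|\sigma|(\rho)<\infty$ for all $z$ exceeding some $z_0>0$. For these $z$,
$$\int_0^\infty K(w/t)\,t^{-z-1}dt=c_z|w|^{-z},\qquad 0<c_z<\infty .$$
Integrating (i) against $t^{-z-1}dt$ therefore gives $\int\rho^{-z}d\sigma(\rho)=0$.

The last integral is holomorphic for $\operatorname{Re}z>z_0$, so it vanishes on a vertical line. Uniqueness of the Fourier transform in the variable $\log\rho$ gives $\sigma=0$. Hence (i) holds at $x$ for the kernel $e^{-|w|^2}$. By density and continuity it holds at every $x\in Y$. From now on $K$ is this Gaussian, and $H_t$ is defined using it.

**Step 3: an analytic variety containing $Y$.** Now $H_t(x)$ is real analytic in $(t,x)\in(0,\infty)\times\mathbb R^N$. The real analytic function
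$$F(x)=\int_1^2\big(H_t(x)-H_1(x)\big)^2dt$$
has a zero set $Z$ containing $Y$. By analyticity in $t$, we have $H_t=H_1$ on $Z$ for every $t>0$.

Suppose $h$ is not constant. Then $h(Y)$ is a nondegenerate interval, so $h$ takes infinitely many values on $Y\cap B$ for some open ball $B$.

We use the stratification theorem for subanalytic functions ([DM96, 4.8], for the structure $\mathbb R_{\rm an}$). It partitions $Z\cap B$ into finitely many connected $C^1$ submanifolds, called strata, with two properties:

- On each stratum, $H_1$ is either constant or has no critical point. Call strata of the second kind *active*.
- If a stratum $S$ meets the closure of a different stratum $S'$, then $S\subset\overline{S'}$ and $\dim S<\dim S'$.

The inactive strata account for only finitely many values, so $Y$ meets an active stratum. Among the active strata meeting $Y$, choose $S$ of largest dimension, and take $y_0\in Y\cap S$.

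If $S'\ne S$ is a stratum with $y_0\in\overline{S'}$, then $S\subset\overline{S'}$, so $H_1$ is not constant on $S'$. Thus $S'$ is active and has larger dimension, which forces $S'\cap Y=\emptyset$. It follows that $Y\cap U\subset S$ for some neighborhood $U$ of $y_0$.

Since $H_t=H_1$ on all of $S$, Lemma 4.2 gives $\nabla_SH_1(y_0)=0$. This contradicts the fact that $S$ is active. ∎

Step 1 alone would not suffice. A linear function can be locally constant on a dense open subset of a connected set without being constant. An example is the horizontal coordinate on a horizontal segment with a dense family of shrinking vertical hairs.

## 5. Lower bounds and the choice of rescaling

### 5.1. A compactness argument

The next result says that if the energy decays faster than quadratically below scale $r$, then the trivial estimate is sharp near scale $r$.

**Proposition 5.1.** *Let $K$ be smooth and $\kappa>1$. There is an integer $J=J(X,\mu,K,\kappa)$ such that, whenever $f\in L^2(\mu)$, $0<r\le\operatorname{diam}X$ and*
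$$\sum_{m=0}^J4^mE_{2^{-m}r}(f)\le\kappa E_r(f), \tag{5.1}$$
*we have*
$$\int_{r/J}^{Jr}\|\mathcal L_\epsilon f\|^2\frac{d\epsilon}\epsilon\ge\frac1JE_r(f). \tag{5.2}$$
*If $X$ is self-similar, the same statement holds with the integral replaced by $\|\mathcal L_rf\|^2$.*

*Proof.* Suppose the statement fails for each $J=j$, with a function $f_j$ and a scale $r_j$. Then $E_{r_j}(f_j)>0$. Dilate so that $r_j=1$. The resulting spaces $(X_j,\mu_j)$ have the same constants $D$ and $\Lambda$.

**Choice of a base point.** Set
$$g_j=\sum_{m\ge0}2^{-(\alpha+1)m}e_{2^m}[f_j]+\sum_{m=0}^j4^me_{2^{-m}}[f_j]+j\int_{1/j}^j|\mathcal L_tf_j|^2\frac{dt}t .$$
By Lemma 3.1, (5.1) and the failure of (5.2), we have $\int g_j\,d\mu_j\le CE_1(f_j)$. By (3.1),
$$\int\sum_{m\ge0}2^{-m}M_{2^m}g_j\,d\mu_j\le C\int M_1e_1[f_j]\,d\mu_j .$$
Hence some $x_j\in X_j$ satisfies
$$\sum_{m\ge0}2^{-m}M_{2^m}g_j(x_j)<2C\,M_1e_1[f_j](x_j).$$

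Translate $x_j$ to $0$ and write $B_R=B(0,R)$. Multiplying $\mu_j$ and $f_j$ by constants and adding a constant to $f_j$, we arrange that
$$\mu_j(B_1)=1,\qquad\int_{B_1}f_j\,d\mu_j=0,\qquad\int_{B_1}e_1[f_j]\,d\mu_j=1. \tag{5.3}$$
Then, for some $C$ and $q$ independent of $j$,
$$\mu_j(B_R)+\int_{B_R}g_j\,d\mu_j+\int_{B_R}f_j^2\,d\mu_j\le CR^q\qquad(R\ge1). \tag{5.4}$$
The first two bounds follow from doubling and the choice of $x_j$. For the third, (5.3) gives $f_j(y)^2\le\int_{B_1}|f_j(y)-f_j(x)|^2d\mu_j(x)$. Taking the least $m$ with $2^m\ge R+1$, we obtain
$$\int_{B_R}f_j^2\,d\mu_j\le\mu_j(B_{2^m+1})\int_{B_1}e_{2^m}[f_j]\,d\mu_j,$$
and $e_{2^m}[f_j]\le2^{(\alpha+1)m}g_j$.

**The limit space.** Pass to a subsequence along which $\sum1/j<\infty$ and $\mu_j\to\nu$, $f_j\mu_j\to\tau$ vaguely. Let $Y=\operatorname{supp}\nu$.

By doubling, $\mu_j(B(x,s))\ge c(R,s)>0$ for $x\in X_j\cap B_R$. Therefore $\sup_{x\in X_j\cap B_R}\operatorname{dist}(x,Y)\to0$. Conversely, each $y\in Y$ is a limit of points $y_j\in X_j$. The measure $\nu$ is doubling, because
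$$\nu(B(y,2s))\le\liminf_j\mu_j(B(y_j,3s))\le D^3\limsup_j\mu_j(B(y_j,s/2))\le D^3\nu(B(y,s)).$$
Bounded turning gives uniformly bounded continua in $X_j$ containing $0$ and $y_j$. A subsequential Hausdorff limit of these is a continuum in $Y$ containing $0$ and $y$. So $Y$ is connected.

**The limit function.** Write $K_t=K(\cdot/t)$. On $X_j$ we have
$$f_j+\mathcal L_tf_j=\frac{K_t*(f_j\mu_j)}{K_t*\mu_j}.$$
By (5.4), the numerator and denominator converge locally uniformly to $K_t*\tau$ and $K_t*\nu$. The quotient $H_t=(K_t*\tau)/(K_t*\nu)$ is smooth near $Y$.

The last term of $g_j$, together with (5.4) and $\sum1/j<\infty$, shows that $\int_{B_R}|\mathcal L_tf_j|^2d\mu_j\to0$ for almost every $t$ and all $R$. For such $t$ we get $\int_{B_R}|f_j-H_t|^2d\mu_j\to0$.

Fix one such $t$, and let $h$ be a continuous function on $\mathbb R^N$ that equals this $H_t$ on $Y$. Then
$$\int_{B_R}|f_j-h|^2d\mu_j\to0\quad\text{for every }R. \tag{5.5}$$
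Consequently $\tau=h\nu$, and $\int_{B_R}h^2d\nu\le CR^q$ for $R\ge1$. Also $H_t=h$ on $Y$ for almost every $t$, and hence for every $t$ by continuity. This is hypothesis (i) of Theorem 4.1.

The function $h$ is not constant on $Y$. If it were equal to $c$ there, then $\int_{B_2}|f_j-c|^2d\mu_j\to0$, contradicting (5.3) by (3.1).

**Small scales.** Fix $s$ and $R$. Take a continuous $\chi$ with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2)}$, and put $W(x)=\int\chi(|x-y|/s)\,d\nu(y)$. For $\delta>0$ and large $j$ we have $\mu_j(B(x,s))\le W(x)+\delta$ on $B_R$. By (5.5) and vague convergence on the open set $O=\{(x,y):|x|<R,\ |x-y|<s\}$,
$$\liminf_j\int_{B_R}e_s[f_j]\,d\mu_j\ge\iint_O\frac{|h(x)-h(y)|^2}{W(x)+\delta}\,d\nu(y)d\nu(x).$$
Let $\delta\to0$ and use $W(x)\le D^3\nu(B(x,s))$ on $Y$. The left side is then at least $D^{-3}\int_{B_R}e_s[h]\,d\nu$.

Fatou's lemma and the middle term of $g_j$ now give
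$$\int_{B_R}\sum_{m\ge0}4^me_{2^{-m}}[h]\,d\nu<\infty .$$
Thus $4^me_{2^{-m}}[h]\to0$ almost everywhere. By doubling, hypothesis (ii) of Theorem 4.1 holds $\nu$-almost everywhere, hence on a dense subset of $Y$. That theorem makes $h$ constant, a contradiction.

**The self-similar case.** By restricting to the affine span of $X$, we may assume that this span is $\mathbb R^N$. Replace the last term of $g_j$ by $j|\mathcal L_1f_j|^2$. The same argument gives a doubling measure $\nu$ with connected support $Y$, and a nonconstant function $h=H_1|_Y$ satisfying (ii).

Every ball of radius $s\le\operatorname{diam}X$ centered on $X$ contains a similar copy of $X$ with ratio at least $cs$. The width of $X$ is bounded below in all directions. Passing to the limit, we find $c>0$ such that for each $x\in Y$, each $s\le1$ and each unit vector $v$, some $y\in Y$ satisfies
$$|y-x|\le s/2,\qquad|\langle y-x,v\rangle|\ge cs.$$

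Suppose $\nabla H_1(x)\ne0$, and take $v$ in its direction. For some $c_x\in(0,\frac12)$ and all small $s$, Taylor's theorem gives $|H_1-h(x)|\ge c_xs$ on $B(y,c_xs)$. By doubling, $\liminf_{s\to0}s^{-2}e_s[h](x)>0$.

So (ii) forces $\nabla H_1=0$ on a dense subset of $Y$, hence on $Y$. By Sard's theorem the interval $h(Y)$ has length zero. This is again a contradiction. ∎

### 5.2. Functions with non-quadratic energy

**Theorem 5.2.** *Let $K$ be admissible, let $\beta>0$ with $\beta\ne2$, and let $\kappa\ge1$. There are $c>0$ and $A>1$, depending only on $X,\mu,K,\beta,\kappa$, with the following property. If $f\in L^2(\mu)$, $b>0$, and $br^\beta\le E_r(f)\le\kappa br^\beta$ for all small $r$, then*
$$\int_{r/A}^{Ar}\|\mathcal L_\epsilon f\|^2\frac{d\epsilon}\epsilon\ge c\,b\,r^\beta\qquad\text{for all small }r.$$
*If $X$ is self-similar and $K$ is smooth, then $\|\mathcal L_\epsilon f\|^2\ge c\,b\,\epsilon^\beta$ for all small $\epsilon$.*

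*Proof.* By Lemma 3.2 we may assume that $K$ is smooth.

If $\beta>2$, then (5.1) holds for all small $r$ and every $J$, with the constant $\kappa\sum_{m\ge0}2^{(2-\beta)m}$. Proposition 5.1 applies.

If $\beta<2$, Lemma 3.3 gives $(\theta^\beta-C\kappa\theta^2)\,br^\beta\le C\|\mathcal L_rf\|^2$. It remains to fix $\theta$ small enough that the bracket is positive. ∎

By (3.3), both lower bounds are sharp up to a constant.

### 5.3. The possible rescalings

**Theorem 5.3.** *Let $K$ be admissible.*

(a) *If $f\in L^2(\mu)$ is nonconstant and $\|\mathcal L_\epsilon f\|^2=o(E_\epsilon(f))$ as $\epsilon\to0$, then $E_\epsilon(f)=\epsilon^{2+o(1)}$.*

(b) *Suppose also that $\mu$ is uniform, and let $a(\epsilon)>0$. Assume that $\mathcal Lf=\lim_{\epsilon\to0}a(\epsilon)^{-1}\mathcal L_\epsilon f$ exists in $L^2(\mu)$ for all $f$ in a dense subspace $\mathcal D$, and that $\mathcal L\ne0$. Then $a(\epsilon)=\epsilon^{2+o(1)}$.*

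*Proof.* (a) By Lemmas 3.1 and 3.2 we may assume that $K$ is smooth. Fix $\eta>0$.

For a sufficiently small fixed $\theta$, Lemma 3.3 gives
$$E_{\theta r}(f)\le2C\theta^2E_r(f)\le\theta^{2-\eta}E_r(f)$$
for all small $r$. Iteration and Lemma 3.1 yield $E_r(f)=O(r^{2-\eta})$.

For the other direction, put $u_n=4^nE_{2^{-n}}(f)>0$. Take $J$ from Proposition 5.1 with $\kappa=\sum_{m\ge0}2^{-\eta m}$. By the hypothesis and Lemma 3.1, (5.2) fails for all small $r$, so (5.1) fails too. For each large $n$ there is therefore $m\in\{1,\dots,J\}$ with $u_{n+m}>2^{-\eta m}u_n$.

Thus $2^{\eta n}u_n$ increases along a sequence with gaps at most $J$. Lemma 3.1 then gives $E_r(f)\ge cr^{2+\eta}$ for all small $r$.

(b) By uniformity, $w_\epsilon=V_\epsilon/\int V_\epsilon\,d\mu$ is bounded above and below by positive constants. The form
$$Q_\epsilon(f,g)=-\int w_\epsilon\,g\,\mathcal L_\epsilon f\,d\mu=\frac{\iint K(\frac{x-y}\epsilon)(f(y)-f(x))(g(y)-g(x))\,d\mu\,d\mu}{2\int V_\epsilon\,d\mu}$$
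is symmetric and nonnegative. By (3.3), $Q_\epsilon(g,g)\asymp E_\epsilon(g)$. The first expression shows that $Q_\epsilon(g,g)=O(a(\epsilon))$ for each $g\in\mathcal D$.

Choose $f\in\mathcal D$ with $\mathcal Lf\ne0$, and then $g\in\mathcal D$ sufficiently close to $\mathcal Lf$. For small $\epsilon$ we have $|Q_\epsilon(f,g)|\ge c\,a(\epsilon)$. The Cauchy–Schwarz inequality for $Q_\epsilon$ gives $Q_\epsilon(f,f)\ge c'a(\epsilon)$.

Hence $a(\epsilon)\asymp E_\epsilon(f)$, which tends to $0$. Therefore $\|\mathcal L_\epsilon f\|^2=O(a(\epsilon)^2)=o(E_\epsilon(f))$, and (a) applies. ∎

## 6. Averaging Laplacians and eigenmaps on fractals

### 6.1. Spaces with sub-Gaussian heat kernels

Let $\mu$ be Ahlfors $d$-regular. Let $\mathcal L$ be a nonpositive self-adjoint Markov generator on $L^2(\mu)$, with $\mathcal L1=0$ and Dirichlet form $\mathcal E$. Suppose that for some $\beta>2$ its heat kernel satisfies, for $0<t\le1$,
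$$c\,t^{-d/\beta}\,\mathbf 1_{\{|x-y|<ct^{1/\beta}\}}\le p_t(x,y)\le C\,t^{-d/\beta}\exp\big(-c\,|x-y|\,t^{-1/\beta}\big). \tag{6.1}$$
The usual two-sided sub-Gaussian estimates imply (6.1). Examples are the Sierpinski gasket and the Vicsek set [BP88, Bar98], and the Sierpinski carpet and the Menger sponge [BB99, BBKT10]. These hypotheses, and bounded turning, pass to bi-Lipschitz images in any $\mathbb R^N$.

A set $G\subset(0,1]$ has *positive lower logarithmic density* if
$$\liminf_{r\to0}\frac1{\log(1/r)}\int_{G\cap[r,1]}\frac{d\epsilon}\epsilon>0 .$$

**Corollary 6.1.** *Assume (6.1), let $K$ be admissible, and let $f\in\operatorname{dom}\mathcal E$ be nonconstant. There is a set $G$ of positive lower logarithmic density such that*
$$\|\epsilon^{-\beta}\mathcal L_\epsilon f\|\asymp\epsilon^{-\beta/2}\mathcal E(f)^{1/2}\qquad(\epsilon\in G), \tag{6.2}$$
*with constants independent of $f$. If $X$ is self-similar and $K$ is smooth, then $G$ contains all small $\epsilon$.*

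*Moreover, fix $\lambda>0$. For all small $\epsilon\in G$, every $u$ with $\|\mathcal L_\epsilon u\|\le\lambda\epsilon^\beta$ satisfies*
$$C\|u-f\|^2\ge E_\epsilon(u-f)\ge c\,\epsilon^\beta\mathcal E(f). \tag{6.3}$$

*Proof.* We first recall a standard comparison; see [GHL03]. By the spectral theorem,
$$\frac1{2t}\iint p_t(x,y)|f(x)-f(y)|^2d\mu\,d\mu$$
increases to $\mathcal E(f)$ as $t\downarrow0$. For $t=r^\beta$ this quantity is comparable to $r^{-\beta}E_r(f)$, by (6.1), (3.2) and Lemma 3.1. Thus $\mathcal E(f)>0$, and $E_r(f)\asymp r^\beta\mathcal E(f)$ for small $r$, with constants independent of $f$.

Apply Theorem 5.2. By (3.3), its integrand is at most $C\epsilon^\beta\mathcal E(f)$. Hence, for small $r$, the integrand is at least $c\epsilon^\beta\mathcal E(f)$ on a subset of $[r/A,Ar]$ whose $d\epsilon/\epsilon$-measure is bounded below. This proves (6.2). The self-similar case follows from the last assertion of Theorem 5.2.

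For small $\epsilon\in G$ we have $\|\mathcal L_\epsilon(u-f)\|\ge\frac12\|\mathcal L_\epsilon f\|$. Now (3.3) and (3.1) give (6.3). ∎

In (6.3), $f$ may be a coordinate of the eigenmap of $\mathcal L$. The function $u$ may be any combination, with bounded coefficients, of a fixed number of normalized eigenfunctions of $\mathcal L_\epsilon$ with eigenvalues $O(\epsilon^\beta)$. So no rotation of the approximate eigenmap makes its $L^2$ error $o(\epsilon^{\beta/2})$ along $G$. Nor does the error tend to zero in the rescaled energy $\epsilon^{-\beta}E_\epsilon$.

### 6.2. Euclidean and cellular balls on the Sierpinski gasket

For the ball kernel, Corollary 6.1 leaves room for an exceptional sequence of scales. On the gasket a reflection argument excludes this.

Let $X$ be the gasket with corners $p_1=(0,0)$, $p_2=(1,0)$, $p_3=(\frac12,\frac{\sqrt3}2)$ and maps $F_i(x)=\frac12(x+p_i)$. Let $\mu$ give mass $3^{-m}$ to each $m$-cell $F_wX$, and put $\beta=\log5/\log2$. For $2^{-m}\le\epsilon<2^{1-m}$, the *cellular* averaging Laplacian of [AAB+24] takes the mean over all $y$ such that $x$ and $y$ lie in intersecting $m$-cells.

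We use the following standard facts about the energy $\mathcal E$ [Kig01].

- A harmonic function is determined by its corner values $a,b,c$. Its value at the midpoint between the first two corners is $(2a+2b+c)/5$. If it is nonconstant, it attains its extrema only at corners.
- For $f\in\operatorname{dom}\mathcal E$, write $f\circ F_w=h_w+u_w$, with $h_w$ harmonic and $u_w$ zero at the corners. Then $\|u_w\|_\infty^2\le C\mathcal E(u_w)$, and as $m\to\infty$,
$$(5/3)^m\sum_{|w|=m}\mathcal E(h_w)\to\mathcal E(f),\qquad(5/3)^m\sum_{|w|=m}\mathcal E(u_w)\to0. \tag{6.4}$$

**Theorem 6.2.** *Let $\mathcal L_\epsilon$ be the averaging Laplacian over Euclidean balls or over cellular balls on the gasket. There is $c>0$ such that*
$$\liminf_{\epsilon\to0}\epsilon^{-\beta}\|\mathcal L_\epsilon f\|^2\ge c\,\mathcal E(f)\qquad\text{for all }f\in\operatorname{dom}\mathcal E .$$

*Proof.* Consider Euclidean balls first. Let $X^\circ$ be the set of points of $X$ at distance more than $\frac14$ from every corner. We claim that
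$$\|\mathcal L_\rho h\|^2_{L^2(X^\circ)}\ge c\,\mathcal E(h)\quad\text{for all harmonic }h\text{ and all }\rho\in[\tfrac1{32},\tfrac1{16}]. \tag{6.5}$$
Circles are $\mu$-null, since $\mu$ is Ahlfors regular of dimension greater than $1$. Hence $\mathcal L_\rho h(x)$ is continuous in $(\rho,x)$. By compactness, it suffices to show that for each $\rho$ the only harmonic functions with $\mathcal L_\rho h=0$ on $X^\circ$ are the constants.

These functions form a subspace invariant under the symmetries of the triangle. The symmetries act irreducibly on harmonic functions modulo constants. So it is enough to find one harmonic function outside the subspace.

Take $h$ with corner values $(-1,-1,4)$. Put $z=\frac12(p_1+p_2)$ and $z'=\frac12(p_1+p_3)$. On each of $F_1X$ and $F_2X$, the function $h$ has value $0$ at $z$ and values $\pm1$ at the other two corners. It is therefore odd under the reflection $R_i$ of $F_iX$ that fixes $z$.

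Let $W$ be the half of $F_1X$ on the side of the axis of $R_1$ containing $z'$. By the midpoint rule, $W\setminus\{z\}$ is a union of cells with corner values $5^{-k}(\frac15,0,1)$, $k\ge0$, where the zero lies on the axis. Thus $h\ge0$ on $W$, and $h>0$ on the segment $(z,z']$.

Choose $x\in F_2X$ on the axis of $R_2$ with $0<|x-z|<\rho$. The midpoint of the side opposite $z$ in a small cell at $z$ will do. Then $x\in X^\circ$ and $h(x)=0$. The ball $B=B(x,\rho)$ misses $F_3X$, and the integral of $h$ over $B\cap F_2X$ vanishes by symmetry. Hence
$$\mu(B)\,\mathcal L_\rho h(x)=\int_Wh(y)\big(\mathbf 1_B(y)-\mathbf 1_B(R_1y)\big)\,d\mu(y).$$

Seen from $z$, the point $x$, the point $z'$ and the axis of $R_1$ have directions $30^\circ$, $120^\circ$ and $150^\circ$. So $x$ lies strictly on the same side of that axis as $z'$. It follows that $|x-y|<|x-R_1y|$ for $y\in W$ off the axis, and the integrand is nonnegative.

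Take $y$ on $(z,z']$ just before this segment leaves $B$. Then $y\in B$, $R_1y\notin\overline B$ and $h(y)>0$. The integrand is positive on a neighborhood of $y$ in $X$, so $\mathcal L_\rho h(x)>0$. This proves (6.5).

Now write $\epsilon=2^{-m}\rho$ with $\rho\in[\frac1{32},\frac1{16}]$. For $|w|=m$, the set $F_wX^\circ$ is at distance at least $\frac{\sqrt3}8\,2^{-m}>\epsilon$ from all other $m$-cells. Therefore
$$\|\mathcal L_\epsilon f\|^2\ge3^{-m}\sum_{|w|=m}\|\mathcal L_\rho(f\circ F_w)\|^2_{L^2(X^\circ)}\ge3^{-m}\sum_{|w|=m}\Big(\frac c2\,\mathcal E(h_w)-C\mathcal E(u_w)\Big).$$
The conclusion follows from (6.4), since $5^{-m}\asymp\epsilon^\beta$.

For cellular balls, the local mean is constant almost everywhere on each $m$-cell. Hence
$$\|\mathcal L_\epsilon f\|^2\ge3^{-m}\sum_{|w|=m}\operatorname{Var}_\mu(f\circ F_w).$$
Since $\operatorname{Var}_\mu(h)\ge c\,\mathcal E(h)$ for harmonic $h$, the same argument applies. ∎

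For nonconstant $f$ of finite energy, $\epsilon^{-\beta}\mathcal L_\epsilon f$ is therefore unbounded in $L^2$ along every sequence $\epsilon\to0$. This rules out the uniform convergence in [AAB+24, Conjecture 6.4] and the weak convergence in [AAB+24, Conjecture 6.8]. It confirms the prediction in the latter that strong convergence fails. It does not address the spectral assertion of Conjecture 6.4.

### 6.3. Random sampling

Let $N_x$ be the Euclidean or cellular $\epsilon$-ball at $x$, and take $n$ independent samples $x_i$ from $\mu$. Define $\mathcal L_{\epsilon,n}f(x)$ as the mean of $f(x_i)-f(x)$ over the samples in $N_x$, and as $0$ if there are none. Conditioning on which samples lie in $N_x$ gives
$$\mathbb E\,\mathcal L_{\epsilon,n}f(x)=\big(1-(1-\mu(N_x))^n\big)\mathcal L_\epsilon f(x). \tag{6.6}$$
On the gasket, with $d=\log3/\log2$, the first factor is bounded below when $n\epsilon^d\ge1$. For every choice $\epsilon=\epsilon(n)\to0$ in this range, Jensen's inequality and Theorem 6.2 give
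$$\mathbb E\,\|\epsilon^{-\beta}\mathcal L_{\epsilon,n}f\|\ge c\,\epsilon^{-\beta/2}\mathcal E(f)^{1/2}\qquad\text{for large }n.$$

Conjecture 6.5 of [AAB+24] predicts an expected pointwise error at most $Cn^{-\gamma}$, with $C$ independent of the point, for a range of scales that includes $\epsilon(n)=1/\log n$. By (6.6), this would keep $\|\epsilon^{-\beta}\mathcal L_\epsilon f\|$ bounded. The conjecture therefore fails for every nonconstant $f$ to which it applies.

## 7. Two curves on which averaging does converge

### 7.1. A nowhere rectifiable curve in $\mathbb R^4$

We show that $\epsilon^{2+o(1)}$ in Theorem 5.3(b) cannot be replaced by a quantity comparable to $\epsilon^2$. The curve is built from spirals of the kind used by Nash [Nas54]. Each spiral is chosen so that distances to the left and right of a point remain nearly symmetric. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

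**Theorem 7.1.** *There is a continuous injection $\gamma:\mathbb T\to\mathbb R^4$ with the following properties. The curve $X=\gamma(\mathbb T)$ has bounded turning, and each of its subarcs has infinite length. The image $\mu$ of $dt/2\pi$ is doubling and uniform. For the ball kernel there is $a(\epsilon)=o(\epsilon^2)$ such that, identifying $X$ with $\mathbb T$,*
$$a(\epsilon)^{-1}\mathcal L_\epsilon f\to f''\quad\text{uniformly, for every }f\in C^2(\mathbb T).$$

*Proof.* **One spiral.** Let $\Gamma:\mathbb T\to\mathbb R^4$ be smooth, with $\Gamma'$ and $\Gamma''$ everywhere linearly independent. The planes $\Pi(t)=\{\Gamma'(t),\Gamma''(t)\}^\perp$ carry a continuous orientation. Parallel transport gives an orthonormal frame $n_1(t),n_2(t)$ of $\Pi(t)$, for $t\in\mathbb R$, with $n_i'(t)\perp\Pi(t)$.

After one period this frame is rotated by a fixed angle. Hence each of its derivatives is bounded on $\mathbb R$, and
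$$u(t)=\cos(\omega t)\,n_1(t)+\sin(\omega t)\,n_2(t)$$
is $2\pi$-periodic for all $\omega$ in a coset of $\mathbb Z$. Put $\widetilde\Gamma=\Gamma+u/\omega$. The implied constants in this step do not depend on $t$, $s$ or large $\omega$.

Since $u\perp\Gamma',\Gamma''$, Taylor expansion at $t$ and at $t+s$ gives
$$\langle\Gamma(t+s)-\Gamma(t),\,u(t+s)-u(t)\rangle=O(|s|^3).$$
Since $n_i'\perp n_j$, we have $\langle n_i(t+s),n_j(t)\rangle=\delta_{ij}+s^2c_{ij}(t,s)$, where $c_{ij}$ and $\partial_sc_{ij}$ are bounded. Therefore
$$\langle u(t+s),u(t)\rangle=\cos\omega s+s^2c(t,s),\qquad c=O(1),\quad\partial_sc=O(\omega).$$
Together these give
$$|\widetilde\Gamma(t+s)-\widetilde\Gamma(t)|^2=|\Gamma(t+s)-\Gamma(t)|^2+\frac{2(1-\cos\omega s)}{\omega^2}-\frac{2c(t,0)}{\omega^2}s^2+O\Big(\frac{|s|^3}\omega\Big). \tag{7.1}$$

With $v=-\sin(\omega t)n_1+\cos(\omega t)n_2$, we have $\widetilde\Gamma'=\Gamma'+v+O(1/\omega)$ and $\widetilde\Gamma''/\omega=-u+O(1/\omega)$. The leading terms are orthogonal and have length at least $1$. So $\widetilde\Gamma'$ and $\widetilde\Gamma''$ are independent for large $\omega$, and the step can be repeated.

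**The limit curve.** Start from a unit circle and set $\omega_0=1$. Repeat the step with frequencies $\omega_{k+1}\ge2\omega_k$, each taken sufficiently large. The curves converge uniformly to a curve $\gamma$. Summing (7.1), we can arrange that
$$\Big|\,|\gamma(t+s)-\gamma(t)|^2-\phi(s)-\zeta(t)s^2\Big|\le\frac{|s|^3}{20},\qquad|\zeta(t)|\le\frac1{20}, \tag{7.2}$$
where $\phi(s)=\sum_{k\ge0}2\omega_k^{-2}(1-\cos\omega_ks)$.

Let $\ell(s)=1+\#\{k:\omega_k|s|\le1\}$, which tends to infinity as $s\to0$. Splitting the series at $\omega_k|s|=1$ gives
$$\phi(s)=s^2(\ell(s)+O(1)),\qquad\phi'(s)=2s(\ell(s)+O(1)). \tag{7.3}$$
For $0<|s|\le\pi$, the term $k=0$ and (7.2) give $|\gamma(t+s)-\gamma(t)|^2\ge(\frac4{\pi^2}-\frac{1+\pi}{20})s^2>0$. Thus $\gamma$ is injective, and
$$|\gamma(t+s)-\gamma(t)|^2\asymp g(s):=s^2\ell(s)\qquad(0<|s|\le\pi).$$

For $0<s'\le s$ we have $\ell(s)\le\ell(s')\le\ell(s)+1+\log_2(s/s')$. Consequently
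$$(s'/s)^2\le g(s')/g(s)\le2s'/s.$$
The upper bound gives bounded turning. The two bounds together show that each ball contains, and is contained in, parameter intervals of comparable lengths. These lengths can be chosen independently of the center, and they change by a bounded factor when the radius doubles. So $\mu$ is uniform and doubling. Every subarc has infinite length because $\ell(s)\to\infty$.

**The averages.** For small $\epsilon$, let $\sigma$ be the small positive solution of $\phi(\sigma)=\epsilon^2$, and write $\ell=\ell(\sigma)$. Put $\psi_t(s)=\phi(s)+\zeta(t)s^2$, an even function of $s$.

By (7.3), the functions $\psi_t(s)$ and $\psi_t(s)\pm s^3/20$ increase on a fixed interval $(0,s_0)$. Their derivatives are at least $\sigma\ell/2$ on $[\sigma/2,2\sigma]$. Hence $\psi_t$ takes the value $\epsilon^2$ at a point $\sigma_t=\sigma(1+O(1/\ell))$, and the other two functions take it at $\sigma_t+O(\sigma^2/\ell)$.

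By (7.2), the set
$$\{s\in[-\pi,\pi]:|\gamma(t+s)-\gamma(t)|<\epsilon\}$$
lies in $[-2\sigma,2\sigma]$ and differs from $(-\sigma_t,\sigma_t)$ by a set of length $O(\sigma^2/\ell)$. On this set the mean of $s$ is $O(\sigma^2/\ell)=o(\sigma^2)$, and the mean of $s^2$ is $\frac13\sigma^2(1+o(1))$. Both estimates are uniform in $t$.

Taylor's theorem now gives $\mathcal L_\epsilon f=\frac16\sigma^2(f''+o(1))$ uniformly. Take $a(\epsilon)=\sigma^2/6$. By (7.3), $\epsilon^2/\sigma^2=\ell+O(1)\to\infty$, so $a(\epsilon)=o(\epsilon^2)$. ∎

### 7.2. A snowflake in Hilbert space

Let $\beta>2$ and give the unit circle the metric $|z-w|^{2/\beta}$. By Schoenberg's theorem [Sch38], a power less than $1$ of a Euclidean metric embeds isometrically in Hilbert space. This curve has bounded turning, and normalized angular measure on it is Ahlfors regular. Its $\epsilon$-balls are the symmetric arcs $|2\sin(s/2)|<\epsilon^{\beta/2}$. Hence
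$$\epsilon^{-\beta}\mathcal L_\epsilon f\to\tfrac16f''\quad\text{uniformly, for }f\in C^2(\mathbb T).$$

So Theorem 5.3 needs a finite-dimensional ambient space. By Assouad's theorem [Ass83] this curve has a bi-Lipschitz copy in some $\mathbb R^N$, and Theorem 5.3 shows that the convergence fails on every such copy. The nonexistence of an isometric copy is a special case of a theorem of Walsberg [Wal15].

Some connectivity hypothesis is also needed. On two points at distance $1$, the Gaussian averaging Laplacian has a nonzero limit with $a(\epsilon)=e^{-1/\epsilon^2}$. We do not know whether a connected set in $\mathbb R^N$ without bounded turning can admit the rescaling $a(\epsilon)=\epsilon^\beta$ with $\beta>2$. We also leave open whether (6.2) holds at every small scale for the ball kernel on the Sierpinski carpet.

## References

[AAB+24] B. Akwei, B. Atkins, R. Bailey, A. Dalal, N. Dinin, J. Kerby-White, T. McGuinness, T. Patricks, L. Rogers, G. Romanelli, Y. Su and A. Teplyaev. Convergence, optimization and stability of singular eigenmaps. arXiv:2406.19510.

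[Ain21] M. Aino. Convergence of Laplacian eigenmaps and its rate for submanifolds with singularities. arXiv:2110.08138.

[AKS20] T. Adamowicz, A. Kijowski and E. Soultanis. Asymptotically mean value harmonic functions in doubling metric measure spaces. arXiv:2005.13902.

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[Bar98] M. T. Barlow. Diffusions on fractals. In *Lecture Notes in Math.* 1690, Springer, 1998.

[BB99] M. T. Barlow and R. F. Bass. Brownian motion and harmonic analysis on Sierpinski carpets. *Canad. J. Math.* 51, 1999.

[BBKT10] M. T. Barlow, R. F. Bass, T. Kumagai and A. Teplyaev. Uniqueness of Brownian motion on Sierpiński carpets. *J. Eur. Math. Soc.* 12, 2010.

[BJT26] F. Baudoin, J. Junné and D. Tewodrose. Asymptotic mean value Laplacian on equiregular sub-Riemannian manifolds. arXiv:2609.02710.

[BN03] M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15, 2003.

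[BN08] M. Belkin and P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *J. Comput. System Sci.* 74, 2008.

[BP88] M. T. Barlow and E. A. Perkins. Brownian motion on the Sierpiński gasket. *Probab. Theory Related Fields* 79, 1988.

[BQWZ12] M. Belkin, Q. Que, Y. Wang and X. Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. arXiv:1211.6727.

[Dia26] M. Dias. $L^p$ convergence of AMV Laplacians on completions of Riemannian manifolds. arXiv:2610.36125.

[DM96] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[GHL03] A. Grigor'yan, J. Hu and K.-S. Lau. Heat kernels on metric measure spaces and an application to semilinear elliptic equations. *Trans. Amer. Math. Soc.* 355, 2003.

[GK06] E. Giné and V. Koltchinskii. Empirical graph Laplacian approximation of Laplace–Beltrami operators: large sample results. *IMS Lecture Notes Monogr. Ser.* 51, 2006.

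[JNT16] B. Jaye, F. Nazarov and X. Tolsa. The measures with an associated square function operator bounded in $L^2$. arXiv:1612.04754.

[Kig01] J. Kigami. *Analysis on Fractals*. Cambridge University Press, 2001.

[KP02] B. Kirchheim and D. Preiss. Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90, 2002.

[MP95] P. Mattila and D. Preiss. Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. *J. London Math. Soc.* 52, 1995.

[MT19] A. Minne and D. Tewodrose. Asymptotic mean value Laplacian in metric measure spaces. arXiv:1912.00259.

[Nas54] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[QS12] H. Qiu and R. S. Strichartz. Mean value properties of harmonic functions on Sierpinski gasket type fractals. arXiv:1206.1382.

[Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

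[Str01] R. S. Strichartz. The Laplacian on the Sierpinski gasket via the method of averages. *Pacific J. Math.* 201, 2001.

[Wal15] E. Walsberg. Isometric embeddability of snowflakes. arXiv:1509.06398.
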